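# Monotone Paths to the Second Best Vertex of the Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matsui and Tamura proved that an optimal vertex of a 0-1 polytope can always be reached by a monotone path whose length is at most the dimension and within the Hirsch bound. This paper shows that almost nothing of these bounds remains when the end vertex is the second best one. For every large $n$, we give a linear objective function on the $n\times n$ assignment polytope which takes distinct values at all $n!$ vertices. From a certain initial vertex, the second best vertex can be reached by a monotone path, but every such path has length at least $n!/2^{O(n)}$. By a theorem of Kane, Lovett and Rao, this is best possible up to the constant in the exponent.

It follows that a longest induced path in the graph of the assignment polytope has length $n!/2^{\Theta(n)}$. Our method also shows that deciding whether the second best assignment can be reached by a monotone path is PSPACE-complete.

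## 1 Introduction

An edge following algorithm for a linear program traces a *monotone path*, i.e., a path along edges on which the objective value never increases. On 0-1 polytopes, short paths of this kind lead to the optimum. Naddef [12] proved the Hirsch conjecture for these polytopes. Matsui and Tamura [11] showed that on a 0-1 polytope of dimension $d$ with $f$ facets, every vertex is joined to an optimal vertex by a monotone path of length at most $\min\{d,f-d\}$.

For equality constrained 0-1 polytopes, the paper [11] first joins *any* two vertices by a short path which is monotone in each co-ordinate. Optimality of the end vertex is used only to control the objective values. It is therefore natural to ask whether it can be replaced by the obviously necessary assumption that some monotone path to the end vertex exists. The first case to examine is the second best vertex, whose adjacency to the best one was studied by Ikebe, Matsui and Tamura [9].

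We answer this question on the assignment polytope $P_n$, the convex hull of the $n\times n$ permutation matrices. Its diameter is at most two [2], and its optimum is always reached by a monotone path of length at most $\lfloor n/2\rfloor$ [14]. We show that the worst-case length of a *shortest* monotone path to its second best vertex is $n!/2^{\Theta(n)}$.

Pak [13] found monotone paths of length $\Omega(n!)$ on $P_n$, and Blanchard, De Loera and Louveaux [4] found long ones on other combinatorial polytopes. Those paths end at the optimum, so they can be bypassed by short ones. Black [3] recently obtained exponentially long shortest monotone paths on lattice polytopes with co-ordinates in $\{0,1,2,3\}$, and exponential diameters for unbounded polyhedra with 0-1 vertices. We know of no published superpolynomial lower bound for shortest monotone paths between vertices of a 0-1 polytope.

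The work closest to ours in method is that of Kane, Lovett and Rao [10], who showed that the independence number of the graph of $P_n$ is $n!/2^{\Theta(n)}$. We use their upper bound, and Lemma 2.3 adapts the halving idea of their constructions. Regarding complexity, shortest monotone paths to an optimal perfect matching are hard to approximate [6]. Reachability was known to be PSPACE-complete when the moves are restricted, either by a fixed pivot rule [1, 8] or to alternating cycles of length four [5]. Here every improving edge is allowed.

Section 2 stores data in perfect matchings and constructs a short linear checksum for permutations. Section 3 links such data together, and gives an objective function under which a path to the second best vertex must preserve prescribed equations until it meets a prescribed target. Section 4 forces this path to enumerate all permutations of $n-O(n/\log n)$ elements, which proves the main theorem. Section 5 treats other polytopes and proves the PSPACE-completeness.

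## 2 Fundamental constructions

We call the two sides of a bipartite graph its *rows* and *columns*, and the number of rows its *size*. Two perfect matchings are adjacent on the perfect matching polytope if and only if their symmetric difference is a single cycle [2, 7]. Two parallel edges count as a cycle. In particular, two permutations $\pi,\pi'$ are adjacent when $\pi^{-1}\pi'$ has exactly one nontrivial cycle.

A *unit* is a bipartite graph with equally many rows and columns and with one distinguished edge, its *port*. A perfect matching of the unit is *busy* if it contains the port, and *idle* otherwise.

A unit may have *cells*. A cell has a finite set of values, and every perfect matching determines one of them. We require the indicator of each value to be a linear function of the incidence vector of the matching, with integer coefficients. The list $y=(y_1,y_2,\ldots)$ of the values of the cells is the *string* carried by the matching. A function $\sum_k f_k(y_k)$ with integer valued $f_k$ is called *separable*. Thus every separable function is linear in the matching.

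A unit is a *register* if some of its perfect matchings, called *standard*, satisfy the following conditions.

**(R1)** Every list of values of the cells is carried by a standard idle matching.

**(R2)** For every standard matching $\mu$ and every list $y$ of values, some standard matching of the other kind (busy or idle) is adjacent to $\mu$ and carries $y$.

**Lemma 2.1** *For every $q\ge1$, there is a register of size $O(\sqrt q)$ having one cell with $q$ values.*

**Proof.** Take a digraph with two nodes $o,o'$ and four further sets $A_0,B_0,A_1,B_1$ of $\lceil\sqrt q\rceil$ nodes each. Every node except $o$ has a loop. The other arcs are $o\to o'$ and all arcs
$$o\to A_0,\qquad o'\to A_1,\qquad A_t\to B_t,\qquad B_t\to o\qquad(t=0,1).$$
The unit has a row and a column for each node and an edge for each arc. Its port is $o\to o'$.

A perfect matching corresponds to one directed cycle through $o$ together with loops. This cycle contains exactly one arc $A_t\to B_t$, where $t=1$ if and only if the matching is busy. For each $t$, label these arcs so that all $q$ values occur, and let the label of the arc in use be the value of the cell. The cycles of an idle and a busy matching have only $o$ in common, so the two matchings are adjacent. Hence we may call all perfect matchings standard. □

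**Lemma 2.2** *For every large $s$, there is a register of size $4s+1$ having $s$ cells with $q=\lfloor\sqrt s\rfloor$ values each.*

**Proof.** The columns consist of two sets $J_0,J_1$ of $2s$ columns each and one column $\beta$. There are $s$ *digit rows*, joined to all of $J_0\cup J_1$, and $3s+1$ other rows, joined to all columns. One of the latter is $\alpha$, and $\alpha\beta$ is the port. Label the edges at the digit rows independently and uniformly with $0,\ldots,q-1$. The labels used at the digit rows form the string.

Suppose that some string is not realized by any matching of the digit rows into $J_t$. By Hall's theorem, there are $k$ digit rows whose correctly labelled edges to $J_t$ all end in some $k-1$ columns. Then at least $ks$ specified edges avoid specified labels. Summing over $t$, the rows, their labels and the columns, we bound the probability of this event by
$$2\sum_{k\ge1}\bigl(s\cdot q\cdot 2s\cdot e^{-s/q}\bigr)^k<1 .$$
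Fix a labelling for which it does not occur. An idle matching is standard if it sends the digit rows into $J_0$, and a busy one is standard if it sends them into $J_1$. Then (R1) is clear.

For (R2), let $\nu$ be a matching of the digit rows which realizes $y$ in the set $J_t$ that they do not use in $\mu$. Put $\tau(k)=\mu^{-1}(\nu(k))$ for each digit row $k$. If $\mu$ is idle, also put $\tau(\alpha)=\mu^{-1}(\beta)\neq\alpha$. These images are distinct, and none is a digit row. So the arcs $k\to\tau(k)$ form disjoint paths, and $\tau$ extends to a cyclic permutation of all rows.

The perfect matching $\mu\tau$ carries $y$ and is adjacent to $\mu$. If $\mu$ is idle, then $\mu\tau$ is busy by construction. If $\mu$ is busy, then $\mu\tau$ is idle because $\tau(\alpha)\ne\alpha$. □

Reading its string in base $q$, we can store an integer of $O(m)$ bits in a register of size $O(m/\log m)$. A permutation of $m$ elements needs about $m\log_2m$ bits. The next lemma shows that $O(m)$ bits nevertheless suffice to verify a small change made along one edge of the polytope.

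Let $I=\{0,1,\ldots,m\}$, and regard permutations of $I$ as vectors in $I^{m+1}$. Let $L$ be the number of binary digits of $m$, and write $a=\sum_{\ell<L}2^\ell\,\mathrm{bit}_\ell(a)$ for $a\in I$.

**Lemma 2.3** *There are integers $0\le g_\ell(k)\le 2^{O(m)}$ such that the function*
$$\Gamma(v)=\sum_{k\in I}\sum_{\ell<L}g_\ell(k)\,\mathrm{bit}_\ell(v_k)\qquad(v\in I^{m+1})$$
*has the following property. Let $\pi,\pi'$ be equal or adjacent permutations of $I$, and let $\rho,\rho'\in I^{m+1}$ differ in at most three co-ordinates. If $\Gamma(\pi)-\Gamma(\rho)=\Gamma(\pi')-\Gamma(\rho')$, then $\pi-\rho=\pi'-\rho'$.*

**Proof.** Put $s_\ell=9(m+1)/2^\ell$. Let $V_\ell$ be the set of vectors in $\{-2,\ldots,2\}^{m+1}$ with at most $s_\ell$ nonzero entries, and let $N_\ell=|V_\ell|$. Giving weight $2^{-\ell}$ to each nonzero entry, we see that
$$N_\ell\,2^{-\ell s_\ell}\le(1+4\cdot2^{-\ell})^{m+1}.$$
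Hence $\log_2N_\ell\le(9\ell+6)(m+1)/2^\ell$, and $\prod_\ell N_\ell\le2^{30(m+1)}$.

A random vector in $\{1,\ldots,N_\ell\}^{m+1}$ is orthogonal to a fixed nonzero vector with probability at most $1/N_\ell$. So some vector $h_\ell$ in this set is orthogonal to no nonzero member of $V_\ell$. Put
$$R_\ell=2(m+1)N_\ell+1,\qquad g_\ell=R_0R_1\cdots R_{\ell-1}\,h_\ell .$$
The entries of $g_\ell$ are at most $2^{O(m)}$.

Now let $d_\ell=\mathrm{bit}_\ell(\pi')-\mathrm{bit}_\ell(\pi)-\mathrm{bit}_\ell(\rho')+\mathrm{bit}_\ell(\rho)$, taken co-ordinatewise. The hypothesis says that $\sum_\ell g_\ell\cdot d_\ell=0$. It suffices to prove by induction that every $d_\ell$ vanishes. Assume that $d_0=\cdots=d_{\ell-1}=0$. Then $R_\ell$ divides $h_\ell\cdot d_\ell$. Since $|h_\ell\cdot d_\ell|<R_\ell$, we have $h_\ell\cdot d_\ell=0$.

The rows on which $\pi$ and $\pi'$ differ can be ordered cyclically as $k_1,\ldots,k_p$ with $\pi'(k_t)=\pi(k_{t+1})$. By the induction hypothesis, $\pi'(k)\equiv\pi(k)\pmod{2^\ell}$ for all but at most three rows. So the cyclic sequence of distinct columns $\pi(k_1),\ldots,\pi(k_p)$ changes its residue at most three times, and lies in at most three residue classes. As $2^\ell\le m$, the vector $d_\ell$ has at most
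$$p+3\le3\lceil(m+1)/2^\ell\rceil+3\le s_\ell$$
nonzero entries. Thus $d_\ell\in V_\ell$, and $d_\ell=0$. □

## 3 Adjacency on linked units

A *system* consists of the following data:

- $r$ units without parallel edges, having $Z\ge1$ cells in total;
- two distinct nonempty sets $S_1,S_2$ of these units;
- finitely many equations $E(y)=0$, where each $E$ is a separable function of the string $y$ of all $Z$ cells;
- a separable function $\varphi(y)$.

A *position* is a choice of a perfect matching in every unit such that the equations hold and the set of busy units is $\emptyset$, $S_1$ or $S_2$. It is *idle* if this set is empty. We consider two kinds of *steps* between positions.

- An *inner step* replaces the matching of one unit by an adjacent one and keeps the busy set.
- An *$S_t$-step* replaces the matching of every unit of $S_t$ by an adjacent one and keeps all other matchings. It changes the busy set from $\emptyset$ to $S_t$ or from $S_t$ to $\emptyset$.

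To realize these steps as edges of a polytope, we add four units. Each of $D,D'$ consists of two parallel edges, one of which is the port. The unit $F$ consists of three parallel edges, namely the port, $f_0$ and $f_1$. The unit $T$ is a register from Lemma 2.1 with a cell $z\in\{0,\ldots,Z\}$. Form three cyclic lists of units,
$$(D,D',T,\text{the units of }S_1),\qquad(D,D',T,\text{the units of }S_2),\qquad(D,D',T,F).$$
For every unit in every list, add a new edge, called a *link*, from the row of its port to the column of the port of the next unit. Then delete all ports, and call the resulting graph $G$. The links of the $t$-th list form *ring $t$*.

In a perfect matching of $G$, counting rows and columns shows that either both ends of a port are covered by links or neither is. Restoring the port in the first case, we obtain an *induced* perfect matching of each unit. A perfect matching of $G$ is *regular* if it uses all or none of the links of each ring. It then uses at most one ring, since every ring passes through $D$.

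**Lemma 3.1** *Two regular matchings of $G$ are adjacent if and only if one of the following holds.*

*(1) They use the same links, and their induced matchings are adjacent in one unit and equal in all others.*

*(2) One uses no ring and the other uses ring $t$, and their induced matchings are adjacent in every unit of the $t$-th list and equal in all others.*

**Proof.** If the links agree, every cycle of the symmetric difference lies within a unit. This gives (1).

Suppose that one matching uses no ring and the other uses ring $t$. In each unit of the list, the symmetric difference of the induced matchings contains a cycle through the port. When the ports are deleted, the links join these cycles into one. All other cycles within units remain separate. This gives (2).

If the matchings use different rings, the two parallel links from $D$ to $D'$ form a cycle. It is not the whole symmetric difference, so the matchings are not adjacent. □

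The next theorem connects systems with the second best vertex.

**Theorem 3.2** *There is a constant $C_0$ with the following property. Let a system have units of total size $N$. Let $p^0$ be an idle position, and let $y^*$ be the string of some idle position. For every $n\ge N+C_0(r+\sqrt Z)$, there are an integer objective function $\boldsymbol c$ with distinct values at all vertices of $P_n$, and a vertex $\boldsymbol x^0$, such that:*

*(1) If a monotone path of length $K$ leads from $\boldsymbol x^0$ to the second best vertex, then at most $K$ steps lead from $p^0$ to a position carrying $y^*$.*

*(2) Suppose that a sequence of $S_1$-steps and $S_2$-steps leads from $p^0$ to an idle position carrying $y^*$, that $\varphi$ never increases along it, and that $\varphi$ decreases at each return to an idle position. Then a monotone path leads from $\boldsymbol x^0$ to the second best vertex.*

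*Both $\boldsymbol c$ and $\boldsymbol x^0$ can be computed in time polynomial in $n$ and the length of the given data.*

**Proof.** We first work on the perfect matching polytope of $G$. For $t=1,2$, let $e_t$ be the link of ring $t$ from $D$ to $D'$. Let $e_3$ be the link at the row of $F$. Let $\Delta$ be the number of cells of the system whose value differs from that in $y^*$. Consider the following integer valued affine functions of a perfect matching $\boldsymbol x$, in this order:

(i) $x(e_3)-x(e)$, for all links $e$ of ring 3;

(ii) $x(e)-x(e_t)$, for $t=1,2$ and all links $e$ of ring $t$;

(iii) $\Delta+z-Z(1-x(e_3))$;

(iv) the left-hand sides of the equations of the system;

(v) $2\varphi-x(e_1)-x(e_2)-x(e_3)$;

(vi) $x(e)$, for all edges $e\ne f_0,f_1$;

(vii) $x(f_1)$.

Weight them by decreasing powers of a large integer, and drop the constant term. We obtain a function $\boldsymbol c$ which orders the matchings lexicographically by this list, without ties. Let $\boldsymbol g(\boldsymbol x)$ be the vector of the functions (i)–(iv). If $\boldsymbol g(\boldsymbol x)=\boldsymbol 0$, then $\boldsymbol x$ is regular and induces a position.

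We claim that
$$x(e_3)=1\quad\text{implies}\quad\boldsymbol g(\boldsymbol x)\ge_{\rm lex}\boldsymbol 0.\tag{$*$}$$
Indeed, the functions (i) are then nonnegative. If they vanish, ring 3 is used, so $x(e_1)=x(e_2)=0$ and the functions (ii) are nonnegative. The function (iii) equals $\Delta+z\ge0$. If it vanishes, the string is $y^*$ and the functions (iv) vanish. This proves $(*)$.

On the other hand, a matching without links which carries $y^*$ and has $z=0$ satisfies $\boldsymbol g<_{\rm lex}\boldsymbol 0$. So the best matching avoids $e_3$, and by (vii) it contains $f_0$. Replacing $f_0$ by $f_1$ changes only (vii). Hence this replacement gives the second best matching.

Let $\boldsymbol x^0$ use no links, induce $p^0$, contain $f_0$, and induce a standard matching of $T$ with $z=Z-\Delta$. Then $\boldsymbol g(\boldsymbol x^0)=\boldsymbol 0$.

To prove (1), let $\boldsymbol x$ be the first vertex of the path which avoids $f_0$. It contains $f_1$ or $e_3$. In the first case, the cycle $\{f_0,f_1\}$ would be the whole difference from the preceding vertex, and the objective value would increase. So $x(e_3)=1$.

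The vector $\boldsymbol g$ is lexicographically non-increasing along the path. By $(*)$, it therefore vanishes at every vertex up to and including $\boldsymbol x$. In particular, $\boldsymbol x$ carries $y^*$. By Lemma 3.1, each edge of this part of the path either is a step of the system or leaves the position unchanged. This proves (1).

To prove (2), we follow the given steps in $G$ by Lemma 3.1, using (R2) to keep $z=Z-\Delta$. We then switch on ring 3 and set $z=0$. Throughout, $\boldsymbol g$ vanishes and (v) strictly decreases. We are now in the face $x(f_0)=0$. The second best matching is optimal on this face, so a monotone path leads to it.

It remains to pass to $P_n$. Replace $f_1$ and each link by a path of three edges, and put its cost on an end edge. This preserves the matchings, their costs and their adjacency. The new graph is simple and has size $N+O(r+\sqrt Z)$. Add isolated edges to reach size $n$, so that the polytope becomes a face of $P_n$.

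Give the missing edges a cost so large that all vertices outside this face are worse than all vertices in it. Then the face contains the two best vertices and every monotone path from $\boldsymbol x^0$. Finally, multiply the costs by $2^{n^2}$ and add $1,2,4,\ldots,2^{n^2-1}$ to the respective entries. This removes all ties and preserves strict inequalities. All numbers used have polynomially many bits. □

## 4 Shortest monotone paths to the second best vertex

We describe a variant of the classical procedure which lists permutations in lexicographic order. Let $m\ge2$. A *state* is a triple $\sigma=(\text{mode},i,j)$, where the mode is *scan* or *sort* and $0\le i<j\le m$. A *configuration* is a pair $(\sigma,\pi)$, where $\pi$ is a permutation of $I$ with $\pi(0)=0$.

If $i\ge1$, put $a=\pi(i)$ and $b=\pi(j)$, and make a *transition* by the following table. If $i=0$ or no rule applies, the procedure stops.

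| rule | mode | condition | exchange $\pi(i),\pi(j)$ | next state |
|---|---|---|---|---|
| 1 | scan | $a<b$ | yes | (scan, $m-1$, $m$) |
| 2 | scan | $a>b,\ j<m$ | no | (scan, $i$, $j+1$) |
| 3 | scan | $a>b,\ j=m$ | no | (sort, $i$, $m$) |
| 4 | sort | $a>b,\ j>i+1$ | yes | (sort, $i$, $j-1$) |
| 5 | sort | $a>b,\ j=i+1$ | yes | (scan, $i-1$, $i$) |

The *initial* configuration is $((\text{scan},m-1,m),\mathrm{id})$, and the *final* one is $((\text{scan},0,1),\mathrm{id})$. Put $w_k=(4m^2)^{m-k}$ and
$$h(\text{scan},i,j)=(2m^2+j)\,w_{i+1},\qquad h(\text{sort},i,j)=m(m+1-j)\,w_i,$$
$$\Psi(\sigma,\pi)=h(\sigma)+\sum_{k=1}^m w_k\pi(k).$$

**Lemma 4.1** *Every transition increases the integer $\Psi$. The procedure leads from the initial to the final configuration. Every walk between these two configurations uses at least $m!$ transitions, even if transitions may be traversed backwards.*

**Proof.** An exchange alters the sum in $\Psi$ by $(b-a)(w_i-w_j)$. In rule 1 this is at least $3m^2w_{i+1}$. The old value of $h$ is at most this number, and the new value is positive. In rules 2 and 3, the sum is unchanged and $h$ increases. In rules 4 and 5, the sum drops by less than $mw_i$ and $h$ grows by at least $mw_i$. This proves the first statement.

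Start in the state $(\text{scan},m-1,m)$ with any $\pi$. Let $k\ge0$ be the largest index with $\pi(k)<\pi(k+1)$. For $i=m-1,\ldots,k$, the procedure enters $(\text{scan},i,i+1)$ with the entries after $i$ rearranged in increasing order. Indeed, for $i>k$ the entry $\pi(i)$ exceeds all later ones. So the scan runs to its end, and the sort puts the entries from $i$ on in increasing order.

If $k\ge1$, rule 1 now exchanges $\pi(k)$ with the smallest larger entry after it. This gives the lexicographic successor of $\pi$. If $k=0$, we are in the final configuration. Hence the run from the initial configuration lists all $m!$ permutations and makes at least $m!$ transitions.

The digraph of transitions is acyclic and has out-degrees at most one, so its underlying graph is a forest. Every walk between the two ends of the run therefore uses all transitions of the run. □

We can now prove the main result.

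**Theorem 4.2** *There is a constant $C$ such that, for every sufficiently large $n$, there are an integer objective function with distinct values at all vertices of $P_n$ and a vertex $\boldsymbol x^0$ satisfying:*

*(1) a monotone path leads from $\boldsymbol x^0$ to the second best vertex, and*

*(2) every such path has length at least $n!/C^n$.*

**Proof.** We build a system which executes the procedure.

An *instruction* is a tuple $\eta=(\kappa,i,j,a,b)$ with $1\le i<j\le m$ and $a,b\in\{1,\ldots,m\}$ which satisfies the condition of rule $\kappa$. Its *old state* consists of the mode of rule $\kappa$ and $i,j$. Its *next state* is given by the table.

A *stage* is a pair $\theta=(\eta,\varepsilon)$ with $\varepsilon\in\{0,1,2\}$. Let $\sigma(\theta)$ be the old state if $\varepsilon\le1$, and the next state if $\varepsilon=2$. Let $\rho(\theta)\in I^{m+1}$ be zero outside the co-ordinates $0,i,j$, and put
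$$(\rho_0,\rho_i,\rho_j)=\begin{cases}(a,b,0),&\text{if }\varepsilon=1,\\(0,b,a),&\text{if }\varepsilon=2\text{ and rule }\kappa\text{ exchanges},\\(0,a,b),&\text{otherwise.}\end{cases}$$

*Encoding a stage.* For each $\ell<L$ and each of the six numbers $u=i,\ j,\ a,\ b,\ j-i,\ b-a$, we take a cell holding
$$(\kappa,\varepsilon,u,\mathrm{bit}_\ell(j),\mathrm{bit}_\ell(a),\mathrm{bit}_\ell(b)).$$
The values of this cell are the $O(m)$ tuples which arise from stages. We impose separable equations stating that:

- entries with the same name agree in all cells;
- $j,a,b$ have the recorded binary digits;
- the recorded differences equal $j-i$ and $b-a$.

For fixed $\kappa$, each condition on an instruction restricts only one of the six numbers. So the solutions of these equations are exactly the encodings of stages.

Every function $f(\kappa,\varepsilon,u)$ is separable in this encoding. So are its products with $\mathrm{bit}_\ell(v)$, and hence with $v$, for $v=j,a,b$. In particular, the entries of $\eta$ and $\sigma(\theta)$ are separable, and so are
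$$\Gamma(\rho(\theta)),\qquad\sum_{k=1}^m w_k\rho_k(\theta),\qquad w_ia+w_jb,\qquad h(\sigma(\eta,0)).$$

*The system.* The *main unit* is the complete bipartite graph with rows and columns indexed by $I$, with the edge $(0,0)$ replaced by a path of three edges. The middle edge of this path is the port. The cells are the entries of the corresponding permutation $\pi$. This unit is busy if and only if $\pi(0)\ne0$.

We use one register from Lemma 2.1 for each cell of a stage $\theta=(\eta,\varepsilon)$, for each entry of a state $\hat\sigma$, and for each entry of an instruction $\hat\eta$. One register from Lemma 2.2 holds an integer $H\ge0$, and its range includes all values of $\Gamma$. Besides the equations for the encoding, we impose
$$\hat\sigma=\sigma(\theta),\qquad\hat\eta=\eta,\qquad H=\Gamma(\pi)-\Gamma(\rho(\theta)),\qquad\pi^{-1}(0)=j\,[\varepsilon=1].$$
Here $[\,\cdot\,]$ denotes an indicator, and $\pi^{-1}(0)=\sum_kk\,[\pi(k)=0]$ is separable.

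Let $S_1$ consist of the units holding $\pi,\hat\sigma,\theta$, and let $S_2$ consist of those holding $H,\hat\eta,\theta$. Put
$$\varphi=-\varepsilon-3\Bigl(h(\sigma(\eta,0))+w_ia+w_jb+\sum_{k=1}^mw_k\bigl(\pi(k)-\rho_k(\theta)\bigr)\Bigr).$$

*Existence of a path.* Consider a transition of the run, with instruction $\eta$. Let $\Psi$ be the value at the configuration where it starts. By two $S_1$-steps we pass through the stages $(\eta,0),(\eta,1),(\eta,2)$. We keep $\pi$ equal to $\rho(\theta)$ on the rows $0,i,j$ and unchanged elsewhere.

In each of these steps, $\pi$ changes by one cycle on two or three rows, and the main unit switches between idle and busy. The registers can follow by (R2). The number $H$ is the nonnegative contribution of the other rows to $\Gamma(\pi)$, so it stays constant. The function $\varphi$ takes the values $-3\Psi$, $-3\Psi-1$ and $-3\Psi-2$.

If another instruction $\eta'$ follows, we make an $S_2$-step which keeps the string. A second $S_2$-step sets $\theta=(\eta',0)$ and updates $\hat\eta$ and $H$. By Lemma 4.1, $\varphi$ is then at most $-3\Psi-3$.

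Let $p^0$ be the first position of this sequence, with standard matchings in all registers. Let $y^*$ be the last string. Theorem 3.2(2) now gives (1).

*Length of a path.* Take any sequence of steps from $p^0$ to a position carrying $y^*$.

An inner step does not change the string. For the main unit, this follows from Lemma 2.3 with $\rho=\rho'$. The values of $\hat\sigma,\hat\eta,H$ are determined by $\pi$ and $\theta$. A cell of $\theta$ is determined by $\hat\eta$ and by the value of $\varepsilon$ in another cell.

An $S_2$-step does not change $(\hat\sigma,\pi)$. So the configuration $(\hat\sigma,\pi)$ can change only during an excursion, which begins with an $S_1$-step out of an idle position and ends with the next $S_1$-step.

During an excursion, $\eta$ and $H$ are constant. By Lemma 2.3, the vector $\pi-\rho(\theta)$ is constant as well. By the last equation of the system, $\varepsilon=1$ in the middle of the excursion and $\varepsilon\in\{0,2\}$ at its ends. If $\varepsilon$ is the same at both ends, the configuration is unchanged.

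Otherwise, let $(0,a',b')$ be the entries of $\pi$ on the rows $0,i,j$ at the end with $\varepsilon=0$. In the middle, these entries are
$$(a,\ a'+b-a,\ b'-b).$$
There $\pi(j)=0$, so $b'=b$. The other rows are unchanged, so $a\in\{0,a',b\}$, and hence $a'=a$. Thus $\eta$ is the instruction which the procedure applies at this end. Since $\pi-\rho(\theta)$ is constant, the configuration at the other end is its result.

Each excursion therefore traverses at most one transition, forwards or backwards. By Lemma 4.1, the sequence has at least $m!$ steps. By Theorem 3.2(1), every monotone path from $\boldsymbol x^0$ to the second best vertex has length at least $m!$.

*Size.* The main unit has size $m+2$, and the register for $H$ has size $O(m/\log m)$. The remaining $O(\log m)$ registers have size $O(\sqrt m)$ each, and $Z=O(m)$. So for large $n$, Theorem 3.2 applies with $m=n-O(n/\log n)$. Then
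$$m!\ \ge\ n!/n^{\,n-m}\ =\ n!/2^{O(n)}.\qquad\square$$

For the converse, we use the theorem of Kane, Lovett and Rao [10, Theorem 1.8]: every set of pairwise non-adjacent vertices of $P_n$ has at most $n!/2^{(n-4)/2}$ elements.

**Corollary 4.3** *Each of the following quantities is $n!/2^{\Theta(n)}$:*

*(1) the maximum length of a shortest monotone path from a vertex of $P_n$ to the second best vertex, over objective functions with distinct vertex values;*

*(2) the maximum length of a shortest monotone path from one vertex of $P_n$ to another, over all objective functions;*

*(3) the maximum length of an induced path in the graph of $P_n$.*

*In (1) and (2), only pairs joined by a monotone path are considered.*

**Proof.** A chord of a monotone path is a monotone shortcut, so every shortest monotone path is induced. Hence the three quantities are listed in non-decreasing order. Theorem 4.2 bounds the first from below. Alternate vertices of an induced path are pairwise non-adjacent, so the third is at most $8\,n!/2^{n/2}$. □

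## 5 Discussions

For $n\ge4$, the bound $\min\{d,f-d\}$ of [11] equals $2n-1$ on $P_n$. Corollary 4.3 shows that it must be replaced by $(n!)^{1-o(1)}$ as soon as one vertex is allowed to be better than the end vertex. The base of the exponential factor in Corollary 4.3 is not determined here.

The assignment polytope is a set partitioning polytope. It is a face of the perfect matching polytope of $K_{2n}$. It is also a face of the matching polytope of $K_{n,n}$, which is both a set packing and a vertex packing polytope. Theorem 4.2 passes from a face to the whole polytope when we put a large penalty on leaving the face. These two polytopes have at most $2^nn!$ vertices. Hence each of the four classes named in [11] contains polytopes with $M$ vertices on which a shortest monotone path to the second best vertex has length $M^{1-o(1)}$.

Finally, Theorem 3.2 determines the complexity of deciding whether such a path exists. The proof uses the usual encoding of a Turing machine by a Petri net.

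**Theorem 5.1** *Given an integer objective function on $P_n$, written in binary, and a vertex, it is PSPACE-complete to decide whether a monotone path leads from this vertex to a vertex with the second smallest objective value. The hardness holds even when all vertices have distinct values.*

**Proof.** We can find the second smallest value by enumeration and guess the path one vertex at a time. So the problem is in PSPACE by Savitch's theorem.

Take a deterministic Turing machine with a polynomial space bound, and fix an input. We may assume that there is exactly one accepting configuration and that it is its own successor. Encode a configuration as a 0-1 vector, with one co-ordinate for each pair (tape square, symbol) and each pair (head position, state). A move $\theta$ at a given square removes a vector $\mathrm{pre}(\theta)$ with two ones and inserts a vector $\mathrm{post}(\theta)$ with two ones. We also allow $\theta=\mathrm{nil}$, for which both vectors are zero.

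The system holds $\theta$, three 0-1 vectors $u,v,w$, and two binary numbers $a,b\in\{0,\ldots,B\}$. Here $B+1$ is a power of two, and $B$ has polynomially many bits and exceeds the number of configurations. The move $\theta$ and every bit have their own registers from Lemma 2.1. The equations are
$$u=w+\mathrm{pre}(\theta),\qquad v=w+\mathrm{post}(\theta),\qquad a=b+[\theta\ne\mathrm{nil}].$$
Let $S_1$ hold $v,b,w,\theta$, let $S_2$ hold $u,a,w,\theta$, and put $\varphi=a+b$. In $p^0$, the three vectors encode the initial configuration and $a=b=B$. In $y^*$, they encode the accepting configuration and $a=b=0$. In both, $\theta=\mathrm{nil}$.

Suppose that the machine accepts. Two $S_1$-steps advance $v$ by one move and decrease $b$ by one. Two $S_2$-steps then copy $v,b$ to $u,a$. We make all changes of the string on the return to an idle position. After $B$ rounds we reach $y^*$, and Theorem 3.2(2) applies.

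Conversely, suppose that some steps lead from $p^0$ to $y^*$. By the equations, if one of $u,v$ encodes a configuration, then so does the other, and $v$ is equal to $u$ or is its successor. Every step leaves $u$ or $v$ unchanged. Hence both vectors always encode configurations, and whether the machine eventually accepts from them never changes. It accepts from those in $y^*$, so it accepts the input. By Theorem 3.2(1), the reduction is correct. □
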